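# Banded Inverse Noise Correlation Is Minimax Optimal for Privately Tracking Training on Quadratic Losses with One Gradient per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise for private training is usually designed to minimize the error of noisy prefix sums. This objective favors long correlations, yet DP-λCGD, which cancels noise from only one previous iteration, is competitive in practice. We study the quantity that the prefix-sum error approximates: the deviation of the private final model from the non-private one. We measure it in the worst direction, over all quadratic batch losses with Hessians in a given range.

For this error, short correlations are exactly optimal. Every matrix mechanism can be replaced by one whose correlation matrix has two bands for SGD, or three for heavy-ball momentum. The error is unchanged and no privacy is lost, with or without amplification.

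Without amplification, the best such mechanism attains the minimax error, including the constant, among all algorithms that evaluate one batch gradient per step and whose final model satisfies zero-concentrated differential privacy for all smooth losses. The dimension and the batch gradients are unbounded in this comparison.

For SGD on convex quadratics with a fixed stable step size, $n$ iterations and $k$ epochs, the minimax error is $\Theta(k+\sqrt k\,n^{1/4})$. DP-λCGD attains this rate, while the square root factorization is worse by a factor $\Omega(\sqrt{\log n})$ when $k\le\sqrt n$. For one epoch, we give the optimal mechanism explicitly.

## 1 Introduction

Models trained on personal data can reveal that data, and differential privacy (Dwork et al., 2006) limits how much. DP-SGD (Abadi et al., 2016) provides it by adding independent noise to clipped gradients. Matrix factorization mechanisms correlate this noise over time, so that later iterations remove some of what earlier ones added (Kairouz et al., 2021; Denisov et al., 2022; Choquette-Choo et al., 2023).

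Long correlations cost memory or time. Banded inverse mechanisms therefore combine only the last $p$ noise vectors (Kalinin et al., 2025). DP-λCGD (Kalinin et al., 2026a) takes $p=2$ and regenerates the previous vector from a seed, so it needs no noise buffer. By the standard objective, the root mean squared error (RMSE) of the prefix sums, this is a large concession. Over $n$ iterations and $k$ epochs its RMSE is $\Theta(k+\sqrt k\,n^{1/4})$, while the optimum is $\Theta(k+\sqrt k\log n)$.

The experiments of Kalinin et al. (2026a) do not show a comparable gap. Two bands compete with many, and the most accurate $\lambda$ lies below the one that RMSE selects. The mismatch between RMSE and model quality is a recognized open problem (Pillutla et al., 2025).

RMSE equals the distance between private and non-private models when the losses are linear. With curvature, noise passes through the Hessians of later batches before it is canceled, and a matrix mechanism does not know these Hessians. We ask which private algorithm stays closest to non-private training when only bounds on the curvature are known.

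**Contribution.** We measure the deviation of the final model in the worst direction, over quadratic batch losses with Hessians in a given range. For other smooth losses, our upper bounds hold to first order in the noise.

1. **The noise needs no more bands than the optimizer.** Suppose the inverse workload matrix has bandwidth $p\ge2$. Then every matrix mechanism is matched in both error and privacy by a banded inverse mechanism of bandwidth $p$ (Theorem 2). This holds for all learning rate schedules, participation patterns and subsampling schemes.
2. **No other one-gradient algorithm does better.** Consider algorithms that see one batch gradient per step and must be private for all smooth losses. They may be nonlinear, use any noise, and hide all intermediate models. For SGD and momentum, the best banded inverse mechanism is exactly minimax optimal among them (Theorem 4). This result concerns zero-concentrated privacy without amplification, with unbounded dimension and batch gradients.
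3. **The $n^{1/4}$ rate of DP-λCGD is the minimax rate** for SGD on convex quadratics with a fixed stable step size and no amplification (Theorem 5, Corollary 7). For one epoch, the unique optimal noise covariance is that of DP-λCGD with an explicit schedule $\lambda_t$ and matching variances (Theorem 9).

## 2 Background

We stack vectors indexed by iteration as the rows of $n\times d$ matrices, and write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A matrix has *bandwidth* $p$ if its $(i,j)$ entry vanishes whenever $|i-j|\ge p$.

**Training.** Let $f_t$ be the summed loss of batch $t$. An optimizer is given by an invertible lower triangular *workload matrix* $A$. Starting from $\theta_0=0$, it produces the rows $\theta_1,\dots,\theta_n$ of
$$\Theta=-A(g+\Xi),\qquad g_t=\nabla f_t(\theta_{t-1}),\tag{1}$$
where $\Xi$ is the noise. The non-private models $\bar\theta_t$ correspond to $\Xi=0$.

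For SGD with weight decay and any positive learning rates, $A^{-1}$ has bandwidth 2. Heavy-ball momentum raises the bandwidth to 3. In both cases the last row of $A$ is positive.

**Privacy.** Let $\Pi$ be a family of participation patterns $\pi\subseteq[n]$ that covers $[n]$. Under *$b$-min-separation*, a pattern has at most $k$ elements, at least $b$ apart. Under *cyclic participation*, the patterns are the residue classes modulo $b$.

**Definition 1 (zCDP; Bun and Steinke, 2016).** Loss sequences $f,f'$ are *neighbors* if, for some $\pi\in\Pi$, they agree outside $\pi$ and $\|\nabla f_t-\nabla f'_t\|\le1$ everywhere for $t\in\pi$. An algorithm is $\rho$-zCDP if, for all $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighbors is at most $\alpha\rho$.

In practice, clipping enforces the unit bound. As in the analysis of RMSE, we do not model the bias of clipping.

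A matrix mechanism has an invertible lower triangular *strategy matrix* $C$. It uses $\Xi=\sigma C^{-1}Z$ with standard Gaussian $Z$. We call $C^{-1}$ the *correlation matrix* and put $\Sigma_C=C^{-1}C^{-\top}$. DP-λCGD uses the strategy matrix $C_\lambda$ with $(C_\lambda^{-1}Z)_t=Z_t-\lambda Z_{t-1}$, where $\lambda\in[0,1)$ and $Z_0=0$.

Let $\mathcal U_d$ be the set of $n\times d$ matrices whose rows have norm at most 1 and vanish outside some $\pi\in\Pi$. The sensitivity is
$$\mathrm{sens}(C)=\sup_{d}\ \sup_{U\in\mathcal U_d}\|CU\|_F.$$
With $\sigma=\mathrm{sens}(C)/\sqrt{2\rho}$, the whole trajectory is $\rho$-zCDP, even though the gradients are chosen adaptively (Denisov et al., 2022).

**Error.** Fix curvature bounds $\mu_t<\beta_t$ of any sign. A *quadratic instance* is a sequence of quadratic losses with Hessians $\mu_tI\preceq H_t\preceq\beta_tI$. Mini-batch least squares is the basic example.

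**Definition 2.** Let the columns of $\Xi$ be independent $N(0,\Sigma)$ vectors. Define
$$V(\Sigma)=\sup\ \mathbb E\langle v,\theta_n-\bar\theta_n\rangle^2,$$
where the supremum is over dimensions $d$, quadratic instances, and $\|v\|\le1$. Set
$$\mathrm{Err}(C)=\mathrm{sens}(C)\sqrt{V(\Sigma_C)},\qquad \mathrm{OPT}=\inf_C\mathrm{Err}(C).$$

Thus $V$ is the largest variance that the noise can add to a linear prediction. For vanishing Hessians, this variance is the squared norm of the last row of $AC^{-1}$. RMSE and MaxSE are the quadratic mean and the maximum of the row norms of $AC^{-1}$, multiplied by $\mathrm{sens}(C)$.

## 3 Banded Inverse Noise Correlation

The supremum over Hessians has a simple description. Put
$$h_t=\frac{\mu_t+\beta_t}2,\qquad r_t=\frac{\beta_t-\mu_t}2,\qquad K=A^{-1}+\sum_{t=2}^nh_t\,e_te_{t-1}^\top .$$
Call $W\in\mathbb R^{n\times d}$, with rows $w_t$, *admissible* if
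$$\|(K^\top W)_n\|\le1,\qquad \|(K^\top W)_t\|\le r_{t+1}\|w_{t+1}\|\quad(t<n).\tag{2}$$

**Lemma 1.** For every quadratic instance and $\|v\|\le1$, there is an admissible $W$, depending only on the Hessians and $v$, such that
$$\langle v,\theta_n-\bar\theta_n\rangle=-\langle W,\Xi\rangle\quad\text{for all }\Xi.$$
Every admissible $W$ arises in this way. Hence $V(\Sigma)=\sup_W\mathrm{tr}(W^\top\Sigma W)$.

This supremum is a semidefinite program. Its dual solution can itself be used as a noise covariance. For $y\in\mathbb R^n_{\ge0}$, define
$$\Sigma(y)=K\,\mathrm{diag}(y)\,K^\top-\mathrm{diag}(0,\ r_2^2y_1,\ \dots,\ r_n^2y_{n-1}).$$

**Theorem 2.** For every workload $A$, curvature bounds $\mu_t<\beta_t$, and $\Sigma\succeq0$,
$$V(\Sigma)=\min\{y_n:\ y\ge0,\ \Sigma(y)\succeq\Sigma\}.\tag{3}$$
If $A^{-1}$ has bandwidth $p\ge2$, then for every strategy matrix $C$ there is a strategy matrix $\tilde C$ such that:

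1. $\tilde C^{-1}$ has bandwidth $p$;
2. $V(\Sigma_{\tilde C})=V(\Sigma_C)$;
3. $\Sigma_{\tilde C}\succeq\Sigma_C$.

At the same $\sigma$, every differential privacy guarantee that $C$ has for adaptively chosen gradients also holds for $\tilde C$. For every $\Pi$, $\mathrm{OPT}$ is attained by a correlation matrix of bandwidth $p$.

The banded mechanism is the original one with extra independent noise, chosen so that it costs nothing in the worst case. The privacy comparison therefore needs no accountant. It covers Poisson subsampling and Balls-in-Bins subsampling (Choquette-Choo et al., 2025). With the regeneration technique of Kalinin et al. (2026a), the mechanism runs without a buffer and generates $p$ noise vectors per iteration.

The optimum is also easy to compute.

**Corollary 3.** Under cyclic participation, $\mathrm{OPT}^2$ is the value of the following convex program in $2n$ variables:
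$$\min_{y\ge0,\ x>0}\ y_n\quad\text{subject to}\quad \Sigma(y)\succeq\sum_{t\in\pi}x_te_te_t^\top,\quad \sum_{t\in\pi}\frac1{x_t}\le1\quad(\pi\in\Pi).$$
For an optimal $y$, the Cholesky factor of $\Sigma(y)$ is an optimal correlation matrix.

**Relation to prior works.** One-step cancellation goes back to Anti-PGD (Orvieto et al., 2022) and its damped form (Choquette-Choo et al., 2024). Kalinin et al. (2025, 2026a, 2026b) develop banded inverse mechanisms for efficiency and bound their RMSE.

Several works account for the loss. Koloskova et al. (2023) derive an objective from convergence bounds. Choquette-Choo et al. (2024) analyze linear regression with i.i.d. data, and give upper bounds for strongly convex losses through quadratic constraints. Closest to our error measure, Gu et al. (2025) compute the effect of the noise for one known, fixed Hessian. Here the Hessians are unknown and may change between iterations.

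Passing to Gram matrices is the standard step of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). The exactness of multipliers for time-varying uncertainty has a precedent in robust control (Megretski and Treil, 1993).

## 4 Optimality among One-Gradient Algorithms

Theorem 2 leaves open whether a different kind of algorithm could do better.

**Definition 3.** A *one-gradient algorithm* is defined for every dimension $d$ and starts at $\theta_0=0$. In iteration $t$, it receives $g_t=\nabla f_t(\theta_{t-1})$ and chooses $\theta_t$ as any measurable function of $g_1,\dots,g_t$ and its internal randomness. It releases only $\theta_n$. Its *error* is
$$\sup\ \big(\mathbb E\langle v,\theta_n-\bar\theta_n\rangle^2\big)^{1/2},$$
with the same supremum as in Definition 2.

Such an algorithm has unlimited memory and computation. It may be biased, use noise that depends on the data, and evaluate gradients at secret points.

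**Theorem 4.** Suppose the last row of $A$ has no zero entry. For every $\Pi$, all $\mu_t<\beta_t$, and $\rho>0$, the smallest error of a one-gradient algorithm that is $\rho$-zCDP for all smooth losses is exactly
$$\mathrm{OPT}/\sqrt{2\rho}.$$
If $A^{-1}$ has bandwidth $p\ge2$, a banded inverse mechanism of bandwidth $p$ attains it.

An algorithm that is instead $(\epsilon,\delta)$-DP for all smooth losses has error at least $\mathrm{OPT}\sqrt{(1-\delta)/(2+2e^\epsilon)}$.

Privacy is required for non-convex losses too, as it is for DP-SGD. This matters: if privacy could rely on convexity, SGD could use output perturbation (Wu et al., 2017). The proof also uses that neither the dimension nor the batch gradient is bounded.

The proof has three parts. Large random linear terms hide the Hessians from the algorithm. They also hide a non-convex term that makes any accurate algorithm copy its secret query points into its output. Finally, in high dimension, privacy of those points forces the covariance bound of the Gaussian mechanism.

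Diffuse priors were used by Bhaskara et al. (2012) to reduce to data-independent noise. Annamalai (2024) encoded the iterates of DP-SGD in its final model. Our last step is a tracing argument in the spirit of Dwork et al. (2015); see Nikolov and Tang (2024) for Gaussian optimality in unbiased mean estimation.

## 5 How large is the error of SGD?

We now consider SGD with constant learning rate $\eta$ and Hessians $0\preceq H_t\preceq\beta I$. Put
$$\gamma=\eta\beta\in(0,2),\qquad \kappa=\frac{\gamma}{2-\gamma},\qquad a=1-\frac\gamma2,\qquad m=1-\gamma .$$
The usual choice $\eta=1/\beta$ gives $\kappa=1$. We report errors in units of $\eta$, so $A$ is the prefix-sum matrix and the curvature range is $[0,\gamma]$. Unless stated otherwise, $n=kb$ and we use $b$-min-separation without amplification.

Let $V_T$ be defined like $V$, with $\theta_T$ in place of $\theta_n$. The counterpart of RMSE is
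$$\mathrm{Err}_{\rm avg}(C)=\mathrm{sens}(C)\Big(\frac1n\sum_{T=1}^nV_T(\Sigma_C)\Big)^{1/2}.$$

**Theorem 5.** For $\kappa\le n$, with universal constants,
$$\mathrm{OPT}=\Theta\big(k+\sqrt k\,(\kappa n)^{1/4}\big),$$
$$\inf_C\mathrm{Err}_{\rm avg}(C)=\Theta\big(k+\sqrt k\log n+\sqrt k\,(\kappa n)^{1/4}\big).$$

The term $\sqrt k(\kappa n)^{1/4}$ comes from a two-dimensional least squares problem whose Hessians rotate slowly and repeat every epoch. Related rotating examples appear in the study of forgetting (Evron et al., 2022).

For DP-λCGD, curvature adds at most $\kappa$ to the prefix-sum variance $1+(1-\lambda)^2(T-1)$.

**Lemma 6.** For $\lambda\in[0,1)$,
$$V_T(\Sigma_{C_\lambda})=1+(1-\lambda)^2(T-1)+\psi_T(\lambda),$$
where
$$\psi_T(\lambda)=\max_{0\le j<T}\Big[(\lambda-m)^2\sum_{i=0}^{j-1}m^{2i}-j(1-\lambda)^2\Big].$$
The function $\psi_T$ is non-decreasing and takes values in $[0,\kappa]$.

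**Corollary 7.**

1. For fixed $\gamma$ and $n\ge\kappa$, DP-λCGD with $1/(1-\lambda)=\min(b,\sqrt n)$ attains both rates of Theorem 5. Both equal $\Theta_\gamma(k+\sqrt k\,n^{1/4})$.
2. If $\lambda_0$ minimizes MaxSE, then no $\lambda>\lambda_0$ has smaller $\mathrm{Err}$. The same holds for RMSE and $\mathrm{Err}_{\rm avg}$. Both statements remain true when the sensitivity is replaced throughout by an amplified noise multiplier.

Kalinin et al. (2026a) recommend, on empirical grounds, not exceeding the minimizer of amplified RMSE. The second part proves this rule for the worst-case error on convex quadratics.

A factorization with better RMSE can have a worse error.

**Proposition 8.** Let $C$ be the banded square root, the lower triangular Toeplitz matrix with coefficients $c_j=4^{-j}\binom{2j}j$ for $j<p$ and $c_j=0$ otherwise. For $1/n\le\kappa\le n$,
$$\mathrm{Err}(C)=\Omega\Big(\sqrt k\,(\kappa n)^{1/4}\sqrt{\log(1+\min(p,b))}\Big).$$

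For fixed $\gamma$, $k\le\sqrt n$ and $p\ge\sqrt n$, this exceeds the error of DP-λCGD by a factor $\Omega(\sqrt{\log n})$. The full square root, $p=n$, is included.

### 5.1 The optimal schedule for one epoch

The function $F(\lambda)=\dfrac{\lambda-a}{a(1-\lambda^2)}$ increases from $0$ to $\infty$ on $[a,1)$. Define $\lambda_t\in[a,1)$ by
$$\lambda_1=a,\qquad F(\lambda_{t+1})=F(\lambda_t)+\frac{1-\lambda_t}{1+\lambda_t}.\tag{4}$$
The schedule does not depend on $n$. For $\gamma=1$, it starts with approximately $0.5,\ 0.61,\ 0.66$.

**Theorem 9.** Let $k=1$. Among matrix mechanisms of sensitivity 1, the unique optimal covariance is that of
$$\Xi_1=z_1,\qquad \Xi_t=z_t-\lambda_{t-1}z_{t-1}\quad(t\ge2),$$
where the $z_t$ are independent, $z_t\sim N(0,I/(1-\lambda_t^2))$ for $t<n$, and $z_n\sim N(0,I)$. Moreover,
$$\mathrm{OPT}^2=1+\sum_{t<n}\frac{1-\lambda_t}{1+\lambda_t}.$$
For fixed $\gamma$, we have $1-\lambda_t\sim\sqrt{\kappa/(2t)}$ and $\mathrm{OPT}\sim(\kappa n/2)^{1/4}$. DP-λCGD with a suitable constant $\lambda$ is within a factor $(4/\gamma)^{1/4}+o(1)$ of $\mathrm{OPT}$.

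Thus, for one epoch at $\eta=1/\beta$, unmodified DP-λCGD is asymptotically within a factor $\sqrt2$ of the best zCDP algorithm in Theorem 4.

### 5.2 Smooth losses

The quadratic model describes the first-order effect of noise on any smooth loss. Its worst case does not require an adversarial order of batches.

**Proposition 10.** For any workload, let the $f_t$ be twice continuously differentiable with $\mu_tI\preceq\nabla^2f_t\preceq\beta_tI$, and let $\Xi=\sigma C^{-1}Z$. For $\|v\|\le1$,
$$\lim_{\sigma\to0}\sigma^{-2}\,\mathbb E\langle v,\theta_n-\bar\theta_n\rangle^2\le V(\Sigma_C).$$
In the SGD setting of this section, the supremum of the left side equals $V(\Sigma_C)$ even if all batches must have the same loss.

## Discussion

For quadratic losses with only a known curvature range, restricting the correlation to two bands for SGD, or three for momentum, costs nothing in the worst-case deviation of the final model. The $n^{1/4}$ rate of DP-λCGD looks like a weakness under RMSE. At a fixed step size, it is unavoidable for every algorithm covered by Theorem 4.

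These are minimax statements, and they do not predict test accuracy. On a particular task, longer correlations can help, as the experiments of Gu et al. (2025) and Kalinin et al. (2026b) show. We prove no upper bound for non-quadratic losses at finite noise. Theorem 4 does not cover amplification, access to individual examples, or several gradient evaluations per step. It would be useful to know which additional information about the Hessians makes further bands worthwhile.

## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $\Delta_t=\theta_t-\bar\theta_t$. By (1),
$$(A^{-1}\Delta)_t+H_t\Delta_{t-1}=-\Xi_t,\qquad \Delta_0=0.$$
Define $W$ by back substitution from
$$(A^{-\top}W)_n=v,\qquad (A^{-\top}W)_t+H_{t+1}w_{t+1}=0\quad(t<n).$$
Take the inner product of the equation for $\Xi_t$ with $w_t$ and sum over $t$. This gives $\langle v,\Delta_n\rangle=-\langle W,\Xi\rangle$. Also $(K^\top W)_n=v$ and $(K^\top W)_t=(h_{t+1}I-H_{t+1})w_{t+1}$ for $t<n$, which gives (2).

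Conversely, if $\|x\|\le r\|w\|$, then $x=Mw$ for a symmetric $M$ with $\|M\|\le r$: take a multiple of a reflection or of the identity. Apply this to $x=(K^\top W)_t$ and $w=w_{t+1}$, and set $H_{t+1}=h_{t+1}I-M$. ∎

We collect three facts used below.

**Lemma 11.**

(a) $V(\Sigma)=\max_{P\in\mathcal P}\langle\Sigma,P\rangle$ for the compact set
$$\mathcal P=\{P\succeq0:\ (K^\top PK)_{nn}\le1,\ \ (K^\top PK)_{tt}\le r_{t+1}^2P_{t+1,t+1}\ \ (t<n)\}.$$
In particular, $V$ is continuous, and the supremum is attained in every dimension $d\ge n$.

(b) Some invertible $W_0\in\mathbb R^{n\times n}$ satisfies (2) strictly. Hence $V(\Sigma)\ge c\,\mathrm{tr}\,\Sigma$ for all $\Sigma\succeq0$, with $c>0$ independent of $\Sigma$. For $d\ge n$, the admissible matrices span $\mathbb R^{n\times d}$.

(c) A matrix $\Sigma\succeq0$ equals $\Sigma_C$ for some $C$ with $\mathrm{sens}(C)\le s$ if and only if
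$$\langle W,U\rangle^2\le s^2\,\mathrm{tr}(W^\top\Sigma W)\quad\text{for all }W\in\mathbb R^{n\times n},\ U\in\mathcal U_n.\tag{5}$$

*Proof.* (a) Put $P=WW^\top$. Every $P\succeq0$ has this form when $d\ge n$. The constraints (2) bound $w_n,w_{n-1},\dots,w_1$ in turn, so $\mathcal P$ is bounded.

(b) Take $W_0=K^{-\top}\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_n)$ with $\varepsilon_n=1/2$ and $0<\varepsilon_t<r_{t+1}\|w_{t+1}\|$. These numbers can be chosen backwards, because $w_{t+1}$ is nonzero and depends only on $\varepsilon_{t+1},\dots,\varepsilon_n$. The trace bound follows from $W_0W_0^\top\succ0$. The matrices $(W_0,0)O$ with $O$ orthogonal are admissible. They span $\mathbb R^{n\times d}$, because orthogonal matrices span $\mathbb R^{d\times d}$.

(c) We have $\|CU\|_F^2=\mathrm{tr}(U^\top\Sigma_C^{-1}U)$. This depends only on $UU^\top$, so $d=n$ suffices in the definition of sensitivity. Cauchy–Schwarz then gives (5).

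Conversely, (5) with $U=e_te_1^\top$ gives $s^2\Sigma\succeq e_te_t^\top$ for every $t$, so $\Sigma\succ0$. Let $C^{-1}$ be its Cholesky factor. Taking $W=\Sigma^{-1}U$ in (5) gives $\|CU\|_F\le s$. ∎

**Proof of Theorem 2.** Attach the multiplier $y_t$ to the constraint on $(K^\top PK)_{tt}$ in Lemma 11(a). The Lagrangian is $y_n+\langle\Sigma-\Sigma(y),P\rangle$, so the dual program is (3). The primal is bounded, and it is strictly feasible by Lemma 11(b). Hence the values agree and the dual minimum is attained.

Let $y$ be optimal for $\Sigma_C$. Then $\Sigma(y)\succeq\Sigma_C\succ0$. By monotonicity of $V$ and by (3),
$$V(\Sigma_C)\le V(\Sigma(y))\le y_n=V(\Sigma_C).$$
The matrix $K$ is lower triangular with bandwidth $p$, so $\Sigma(y)$ has bandwidth $p$. So does its Cholesky factor, which we take as $\tilde C^{-1}$.

An analyst with adaptive access to the noisy gradients of $C$ can simulate those of $\tilde C$. The analyst draws an independent matrix with columns $N(0,\sigma^2(\Sigma_{\tilde C}-\Sigma_C))$ and adds its $t$-th row to the $t$-th answer. Privacy therefore transfers by post-processing.

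Finally, the set defined by (5) with $s=1$ is closed and nonempty, and $V$ is continuous and coercive on it. Thus some $C$ attains $\mathrm{OPT}$. Since $\Sigma_{\tilde C}^{-1}\preceq\Sigma_C^{-1}$, the corresponding $\tilde C$ attains it too. ∎

**Proof of Corollary 3.** Let $\Sigma=\Sigma_C$, let $E$ have columns $e_t$ for $t\in\pi$, and put $X=E^\top\Sigma^{-1}E$. By semidefinite duality, the squared sensitivity for the pattern $\pi$ is
$$\max\{\langle X,Y\rangle:Y\succeq0,\ Y_{tt}\le1\}=\min\{\mathrm{tr}\,D:\ D\text{ diagonal},\ D\succeq X\}.$$
By Schur complements, $D\succeq X$ is equivalent to $D\succ0$ and $\Sigma\succeq ED^{-1}E^\top$. Put $x_t=1/D_{tt}$. The constraints of the program therefore say that $\Sigma(y)$ is the covariance of a mechanism with sensitivity at most 1.

By (3), such a mechanism has $\mathrm{Err}^2\le y_n$. The proof of Theorem 2, applied to an optimal $C$ of sensitivity 1, gives a feasible $y$ with $y_n=\mathrm{OPT}^2$. ∎

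### A.2 Proof of Theorem 4

We first prove a sharp variance bound.

**Lemma 12.** Let $x\in\mathbb R^N$ be random with $\nu=\mathbb E\|x\|^2/N<\infty$, and let $c\in\mathbb R$. Suppose $\mathrm{KL}(x+cs/\sqrt N\,\|\,x)\le\rho$ for all $s\in\{\pm1\}^N$. Then, for every $\varepsilon>0$,
$$\rho\ge\frac{c^2}{2(\nu+\varepsilon)}-\frac{2c^2(\nu+c^2/4)}{\varepsilon^2N}.$$

*Proof.* Assume $c\ge0$. Draw $s$ uniformly and independently of $x$, and put $x'=x+cs/\sqrt N$. Define
$$T(x)=\frac{\langle s,x\rangle}{\sqrt N},\qquad \Gamma(x)=\frac{\|x\|^2}N,\qquad \tau(x)=\frac c{\Gamma(x)+\varepsilon},\qquad \varphi=\tau T-\tfrac12\tau^2\Gamma.$$
Since $\cosh u\le e^{u^2/2}$, we have $\mathbb Ee^{\varphi(x)}\le1$. The Donsker–Varadhan inequality for the laws of $(s,x')$ and $(s,x)$ gives $\rho\ge\mathbb E\varphi(x')$.

Put $Q=T(x)+c/2$. From $\tau\Gamma\le c$ and $T(x')=T(x)+c$, we get $\varphi(x')\ge\tau(x')Q$. Also $\Gamma(x')-\Gamma(x)=2cQ/N$, so
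$$|\tau(x')-\tau(x)|\le\frac{2c^2|Q|}{\varepsilon^2N}.$$
Now $\mathbb E[Q\mid x]=c/2$ and $\mathbb EQ^2=\nu+c^2/4$. Jensen's inequality gives $\mathbb E\tau(x)\ge c/(\nu+\varepsilon)$, and the claim follows. ∎

The upper bound of Theorem 4 is attained by an optimal matrix mechanism, which exists by the proof of Theorem 2. For the lower bound, fix a $\rho$-zCDP one-gradient algorithm with finite error $\mathcal E$.

Fix $N$, and put $q=nN$ and $d=nq$. Split each vector of $\mathbb R^d$ into blocks $\theta^{(0)},\dots,\theta^{(n-1)}\in\mathbb R^q$. The internal randomness $\mathsf r$ and the received gradients $g$ determine $\Theta$. Define the algorithm's noise as
$$\Xi=-A^{-1}\Theta-g,$$
so that (1) holds.

**Step 1: two families of losses that look alike.** Fix an integer $j\ge2$. Choose a smooth staircase $\phi_j:\mathbb R\to\mathbb R$ such that:

- $|\phi_j(x)-x|\le1/j$ for all $x$;
- $\phi_j'$ is $1/j$-periodic and vanishes outside a $1/j$ fraction of each period.

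Draw $o$ uniformly from $[0,1/j)$, and let $\phi(x)=o+\phi_j(x-o)$ act coordinatewise. Draw independent $G_t\sim N(0,R_t^2I_d)$, with scales $R_t$ chosen below.

The *quadratic losses* are indexed by Hessians in the allowed range:
$$f_t(\theta)=\langle G_t,\theta\rangle+\tfrac12(\theta-\bar\theta_{t-1})^\top H_t(\theta-\bar\theta_{t-1}),\qquad \bar\Theta=-AG,\quad \bar\theta_0=0.$$
Their non-private trajectory is indeed $\bar\Theta$.

The *recording losses* are indexed by $U\in\mathcal U_q$, with rows $u_t$:
$$f_t(\theta)=\langle G_t,\theta\rangle+\langle u_t,\theta^{(0)}\rangle+\mathbf 1\{t\ge2\}\,j\,\langle\phi(\theta^{(0)}),\theta^{(t-1)}\rangle .$$

In both families, $g_t=G_t+\chi_t$, where $\chi_t$ depends only on $o$, $G_{<t}$ and $\theta_{t-1}$. By induction, $\chi_t$ is a function of $(o,\mathsf r,g_{<t})$, and
$$\|\chi_t\|\le B_t:=c_j\Big(1+\sum_{s<t}(\|\theta_s\|+\|g_s\|)\Big).$$
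The constant $c_j$ does not depend on $H$, $U$ or the scales. Given $(o,\mathsf r,g_{<t})$, the gradient $g_t$ has law $N(\chi_t,R_t^2I)$.

Let $\mathbb P_j$ be the reference law under which $o,\mathsf r,g_1,\dots,g_n$ are independent and $g_t\sim N(0,R_t^2I)$. Replace the conditional laws of the $g_t$ one at a time. This bounds the total variation distance between $\mathbb P_j$ and the actual law of $(o,\mathsf r,g)$ by
$$\sum_t\mathbb E_{\mathbb P_j}\min(1,B_t/R_t).$$
Under $\mathbb P_j$, the variable $B_t$ is finite, and its law depends on the scales only through $R_{<t}$. We can therefore choose $R_1,R_2,\dots$ in turn so that the sum is at most $1/j$. This bound holds for all members of both families at once.

**Step 2: accuracy.** Let $W\in\mathbb R^{n\times d}$ be admissible. The identity in Lemma 1 holds for every $\Xi$. Hence $\mathbb E\langle W,\Xi\rangle^2\le\mathcal E^2$ on the corresponding quadratic losses. By Step 1,
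$$\mathbb E_{\mathbb P_j}\min\big(M,\langle W,\Xi\rangle^2\big)\le\mathcal E^2+M/j\quad\text{for all }M>0.$$
Admissible matrices span $\mathbb R^{n\times d}$, so the laws of $\Xi$ under $\mathbb P_j$ form a tight sequence. Pass to a subsequence along which they converge weakly, and let $X\in\mathbb R^{n\times q}$ be block 0 of the limit. Letting $j\to\infty$ and then $M\to\infty$ gives
$$\mathbb E\langle W,X\rangle^2\le\mathcal E^2\quad\text{for all admissible }W\in\mathbb R^{n\times q}.\tag{6}$$
By Lemma 11(b), $X$ has finite second moments.

**Step 3: privacy.** Run the algorithm on the recording losses for a fixed $U$. By Step 1, $\Xi$ has the same weak limit as in Step 2.

For $1\le t<n$, block $t$ of $\chi_s$ vanishes unless $s=t+1$, in which case it equals $j\phi(\theta_t^{(0)})$. Thus (1) gives
$$Y_t:=-\frac{\theta_n^{(t)}+(AG)_n^{(t)}}{jA_{n,t+1}}=\phi(\theta_t^{(0)})+\frac{(A\Xi)_n^{(t)}}{jA_{n,t+1}}.$$
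Put $Y_n=\theta_n^{(0)}$. By tightness of $\Xi$, the difference $Y-\Theta^{(0)}$ tends to zero in probability as $j\to\infty$.

Under $\mathbb P_j$, the offset $o$ is independent of $\Theta$. So $\phi'$ vanishes at every entry of $\Theta^{(0)}$, except with probability at most $nq/j$. Under the actual law, the exceptional probability is at most $(nq+1)/j$. Outside the exceptional event, $g^{(0)}=G^{(0)}+U$, and therefore
$$-A^{-1}\Theta^{(0)}-G^{(0)}=U+\Xi^{(0)}.$$
It follows that $S=-A^{-1}Y-G^{(0)}$ converges weakly to $U+X$.

The statistic $S$ is a function of $(\theta_n,G)$, and this function does not depend on $U$. For fixed $(G,o)$, the recording losses for $U$ and for $0$ are neighbors. By zCDP, the chain rule and data processing, the two laws of $S$ have KL divergence at most $\rho$. KL divergence is jointly lower semicontinuous under weak convergence, so
$$\mathrm{KL}(U+X\,\|\,X)\le\rho\quad\text{for all }U\in\mathcal U_q.\tag{7}$$

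**Step 4: covariance.** Replace $X$ by $XO$ for an independent, uniformly random orthogonal $O$. Both (6) and (7) persist, because their index sets are rotation invariant and KL divergence is convex. Now
$$\mathbb E\langle W,X\rangle^2=\mathrm{tr}(W^\top\Sigma_NW),\qquad \Sigma_N=\mathbb E[XX^\top]/q.$$
By (6), $V(\Sigma_N)\le\mathcal E^2$. By Lemma 11, the matrices $\Sigma_N$ converge along a subsequence of $N$ to some $\Sigma$ with $V(\Sigma)\le\mathcal E^2$.

Split $X$ into $n\times n$ blocks $X_1,\dots,X_N$. Fix $W\in\mathbb R^{n\times n}$ and $U\in\mathcal U_n$. For all signs $s$, the matrix $(s_1U,\dots,s_NU)/\sqrt N$ belongs to $\mathcal U_q$. By (7), Lemma 12 applies with
$$x_i=\langle W,X_i\rangle,\qquad c=\langle W,U\rangle,\qquad \nu=\mathrm{tr}(W^\top\Sigma_NW).$$
Let $N\to\infty$ and then $\varepsilon\to0$. This proves (5) for $\Sigma$ with $s^2=2\rho$. Hence $\mathrm{OPT}^2\le2\rho\,\mathcal E^2$.

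**Approximate privacy.** An $(\epsilon,\delta)$-DP algorithm has total variation distance at most $\tau_0=1-2(1-\delta)/(1+e^\epsilon)$ on neighbors. Total variation is also convex, lower semicontinuous and monotone under processing. So (7) holds for it with bound $\tau_0$.

Take $N=1$, $x=\langle W,X\rangle$ and $c=\langle W,U\rangle$, where we may assume $c>0$. Then
$$\Pr[-c/2\le x<c/2]=\Pr[x+c\ge c/2]-\Pr[x\ge c/2]\le\tau_0.$$
Thus $\mathbb Ex^2\ge(1-\tau_0)c^2/4$. This is (5) for $\Sigma_1$ with $s^2=4/(1-\tau_0)$, which gives the stated bound. ∎

### A.3 Proofs for Section 5

For SGD, Lemma 1 at time $T$ uses $w_T=v$ and $w_{t-1}=(I-H_t)w_t$, with $w_t=0$ for $t>T$. The constraint $\|w_t-aw_{t+1}\|\le\frac\gamma2\|w_{t+1}\|$, for $t<T$, is equivalent to each of
$$Q(w_t,w_{t+1}):=\langle w_t-w_{t+1},\,w_t-mw_{t+1}\rangle\le0,\tag{8}$$
$$\|w_t-w_{t+1}\|^2\le\kappa\big(\|w_{t+1}\|^2-\|w_t\|^2\big).\tag{9}$$

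We use two published facts about $b$-min-separation with $n=kb$.

- The optimal RMSE is $\Theta(k+\sqrt k\log n)$ (Kalinin et al., 2025).
- A lower triangular Toeplitz $C$ with non-negative, non-increasing coefficients has $\mathrm{sens}(C)=\|\sum_{j=0}^{k-1}Ce_{jb+1}\|$ (Kalinin and Lampert, 2024).

Let $\ell=1/(1-\lambda)\le b$. In the second fact, entry $jb+i+1$ of the column sum for $C_\lambda$ is at most $\lambda^i/(1-\lambda^b)$ for $0\le i<b$. Since $\lambda^b\le1/e$,
$$\mathrm{sens}(C_\lambda)^2\le\frac{k}{(1-\lambda^2)(1-\lambda^b)^2}\le3k\ell.\tag{10}$$

**Proof of Theorem 5.**

*Rotating Hessians.* Identify $\mathbb R^2$ with $\mathbb C$. Suppose $\kappa n\ge1$ and $0<\omega\le\sqrt{\kappa/(2n)}$. Put $\alpha=1-1/(2n)$ and $\zeta=\alpha e^{i\omega}$. Then
$$|1-\zeta|^2\le\frac1{4n^2}+\omega^2\le\frac{3\kappa}{4n}\le\kappa(1-|\zeta|^2).$$
By (9), $|a-\zeta|\le\gamma/2$. Hence the real-linear map
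$$H_tx=\tfrac\gamma2x+(a-\zeta)e^{-2i\omega t}\,\bar x$$
is symmetric with eigenvalues in $[0,\gamma]$. It satisfies $(I-H_t)e^{-i\omega t}=\alpha e^{-i\omega(t-1)}$. So at time $T$ the vector
$$w_t=\alpha^{T-t}e^{-i\omega t}\,\mathbf 1\{t\le T\}\tag{11}$$
is admissible. Since $\alpha^n\ge1/2$, it has $\|w\|^2\ge T/4$. By Cauchy–Schwarz,
$$V_T(\Sigma_C)\ge w^*\Sigma_Cw\ge\frac{\|w\|^4}{\|Cw\|^2}.\tag{12}$$

*Lower bounds.* Normalize $\mathrm{sens}(C)=1$, and let $w^{(j)}$ be (11) with $\omega=2\pi j/b$. Then
$$w^{(j)}=\sum_{r=1}^be^{-2\pi ijr/b}u_r,$$
where $u_r$ has entries $\alpha^{T-t}$ at the times $t\le T$ with $t\equiv r\pmod b$, and zeros elsewhere. Each $u_r$ lies in $\mathcal U_1$. Parseval's identity gives
$$\sum_{j=0}^{b-1}\|Cw^{(j)}\|^2=b\sum_{r=1}^b\|Cu_r\|^2\le b^2.$$

Let $J=\big\lfloor\frac b{2\pi}\sqrt{\kappa/(2n)}\big\rfloor$, which is less than $b$.

If $J\ge1$, then $\kappa n\ge1$ and $w^{(1)},\dots,w^{(J)}$ are admissible. One of them has $\|Cw^{(j)}\|^2\le b^2/J$, so (12) gives $V_T\ge JT^2/(16b^2)$.

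If $J=0$, use $H_t=0$, for which $w$ is the indicator $\mathbf 1_{[T]}$. Then $\|Cw\|\le b$, and so $V_T\ge T^2/b^2$.

In both cases, $\mathrm{Err}^2$ and $\mathrm{Err}_{\rm avg}^2$ are at least
$$\frac{k^2\max(1,J)}{48}\ \ge\ \frac1{48}\max\Big(k^2,\ \frac{k\sqrt{\kappa n}}{18}\Big).$$
The logarithmic term follows from $\mathrm{Err}_{\rm avg}\ge\mathrm{RMSE}$.

*Upper bounds.* Take $\ell=\min(b,\sqrt{n/\kappa})\ge1$ and $\lambda=1-1/\ell$. Define
$$\Sigma^{-1}=X_0+\frac{C_\lambda^\top C_\lambda}{\mathrm{sens}(C_\lambda)^2}.$$
For the final error, take $X_0=\mathbf 1\mathbf 1^\top/k^2$. For the average error, take $X_0=C_0^\top C_0$, where $C_0$ has sensitivity 1 and RMSE $O(k+\sqrt k\log n)$. In both cases the resulting mechanism has squared sensitivity at most 2.

Write an admissible $W$ at time $T$ as $\mathbf 1_{[T]}w_T^\top+W'$. The rows of $W'$ vanish from time $T$ on. By (9), they have norm at most 2, and their squared increments sum to at most $\kappa$. Since $\Sigma\preceq\mathrm{sens}(C_\lambda)^2\Sigma_{C_\lambda}$, (10) gives
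$$\mathrm{tr}(W'^\top\Sigma W')^{1/2}\le\sqrt{3k\ell}\,\Big(\sum_{t<T}\|w'_t-\lambda w'_{t+1}\|^2\Big)^{1/2}\le\sqrt{3k\ell}\,\Big(\sqrt\kappa+\frac{2\sqrt n}\ell\Big).$$
This is $O(k+\sqrt k(\kappa n)^{1/4})$.

The other part of $W$ contributes at most $(\mathbf 1_{[T]}^\top\Sigma\mathbf 1_{[T]})^{1/2}$. For the first choice of $X_0$, this is at most $k$ at $T=n$. For the second, its quadratic mean over $T$ is at most the RMSE of $C_0$. The triangle inequality completes the proof. ∎

**Proof of Lemma 6.** We maximize $\|w_T\|^2+\sum_{t<T}\|w_t-\lambda w_{t+1}\|^2$ over admissible $W$. Let $M_T$ be the maximum of the sum when $\|w_T\|=1$, so that $V_T=1+M_T$ and $M_1=0$. By homogeneity, for a unit vector $v$,
$$M_{T+1}=\max_{\|w-av\|\le\gamma/2}\ \|w-\lambda v\|^2+M_T\|w\|^2.$$
The objective increases with the distance of $w$ from a fixed multiple of $v$. Its maximum is therefore attained at $w=v$ or at $w=mv$.

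So $M_T$ is the largest value reachable from 0 by $T-1$ applications of the increasing maps
$$x\mapsto x+(1-\lambda)^2,\qquad x\mapsto m^2x+(\lambda-m)^2.$$
Since $m^2<1$, applying the second map before the first is at least as good as the reverse order. With $j$ applications of the second map, this gives the stated formula.

If $\lambda<m$, then $|\lambda-m|<1-\lambda$, so $\psi_T(\lambda)=0$. For $\lambda\ge m$, every term in the maximum is non-decreasing in $\lambda$ and is at most $\gamma^2/(1-m^2)=\kappa$. The term $j=0$ shows that $\psi_T\ge0$. ∎

**Proof of Corollary 7.** Put $\ell=\min(b,\sqrt n)$. By Lemma 6 and (10), both squared errors are at most
$$3k\ell\,(1+\kappa+n/\ell^2)=O_\gamma(k\sqrt n+k^2).$$
For the second part, the ratios
$$\frac{\mathrm{Err}^2}{\mathrm{MaxSE}^2}=1+\frac{\psi_n(\lambda)}{1+(1-\lambda)^2(n-1)},\qquad \frac{\mathrm{Err}_{\rm avg}^2}{\mathrm{RMSE}^2}=1+\frac{\frac1n\sum_T\psi_T(\lambda)}{1+(1-\lambda)^2(n-1)/2}$$
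are non-decreasing in $\lambda$ and do not involve the noise multiplier. Moving from $\lambda_0$ to a larger $\lambda$ therefore decreases neither the ratio nor the proxy. Kalinin et al. (2026a) use such a ratio argument to compare MaxSE with RMSE. ∎

**Proof of Proposition 8.** Use (11) with $T=n$ and $\omega=\sqrt{\kappa/(2n)}<1$. Then
$$(Cw)_t=w_t\sum_{j<t}c_j\alpha^je^{i\omega j}.$$
The numbers $c_j\alpha^j$ are non-increasing and at most $(j+1)^{-1/2}$. Split the sum at $L=\lceil1/\omega\rceil$. The first part has modulus at most $2\sqrt L$. By Abel summation, the rest has modulus at most $L^{-1/2}/\sin(\omega/2)$.

Thus $\|Cw\|^2=O(\|w\|^2/\omega)$, and (12) gives $V(\Sigma_C)=\Omega(\omega n)=\Omega(\sqrt{\kappa n})$. Finally, $c_j^2\ge1/(4j+1)$ for $j<p$, so
$$\mathrm{sens}(C)^2\ge k\sum_{j<\min(p,b)}c_j^2=\Omega\big(k\log(1+\min(p,b))\big).\qquad∎$$

**Proof of Theorem 9.** By (4), the $\lambda_t$ increase. Put $F_t=F(\lambda_t)$. Let $X$ be the symmetric matrix with unit diagonal and $X_{st}=\lambda_s\cdots\lambda_{t-1}$ for $s<t$.

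The stated mechanism has $C_{ts}=\sqrt{1-\lambda_t^2}\,X_{st}$ for $s\le t<n$, and $C_{ns}=X_{sn}$. Telescoping gives $C^\top C=X$, so its sensitivity is 1.

*Upper bound.* Comparing coefficients shows that
$$\frac{\|x-\lambda_tx'\|^2}{1-\lambda_t^2}=F_{t+1}\|x'\|^2-F_t\|x\|^2+\frac{\lambda_t}{a(1-\lambda_t^2)}\,Q(x,x').$$
Sum this over $t<n$ with $(x,x')=(w_t,w_{t+1})$, and add $\|w_n\|^2$. Since $F_1=0$,
$$\mathrm{tr}(W^\top X^{-1}W)=(1+F_n)\|w_n\|^2+\sum_{t<n}\frac{\lambda_t}{a(1-\lambda_t^2)}\,Q(w_t,w_{t+1}).\tag{13}$$
By (8), $V(X^{-1})\le1+F_n$.

*Lower bound.* We find weights $p_j>0$ such that $W=X\,\mathrm{diag}(p)^{1/2}$ has $Q(w_t,w_{t+1})=0$ for all $t<n$. Write
$$L_t=\sum_{j\le t}p_jX_{tj}^2,\qquad R_t=\sum_{j\ge t}p_jX_{tj}^2,\qquad c_t=\frac{\lambda_t-m}{1-m\lambda_t}.$$
The $c_t$ are positive and increasing. Splitting the sum over $j$ at $t$ gives
$$Q(w_t,w_{t+1})=(1-\lambda_t)(1-m\lambda_t)(L_t-c_tR_{t+1}).$$

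Set $c_0=\lambda_0=0$ and $p_n=R_n=1$. For $t=n-1,\dots,1$, define
$$p_t=\frac{c_t-\lambda_{t-1}^2\lambda_t^2c_{t-1}}{1+\lambda_{t-1}^2c_{t-1}}\,R_{t+1}>0,\qquad R_t=p_t+\lambda_t^2R_{t+1}.$$
Then $c_tR_{t+1}=p_t+\lambda_{t-1}^2c_{t-1}R_t$. The sequence $L_t$ obeys the same recursion, $L_t=p_t+\lambda_{t-1}^2L_{t-1}$, from the same initial value 0. Hence $L_t=c_tR_{t+1}$, as required.

Rescale $p$ so that $\|w_n\|=1$. Then $W$ is admissible. By (13),
$$\sum_jp_j=\mathrm{tr}(W^\top X^{-1}W)=1+F_n.$$
Let $x_j$ be column $j$ of $X$. Any covariance $\Sigma$ of sensitivity 1 has $(\Sigma^{-1})_{jj}\le1$. By Cauchy–Schwarz,
$$V(\Sigma)\ge\sum_jp_j\,x_j^\top\Sigma x_j\ge\sum_j\frac{p_j\,(e_j^\top x_j)^2}{(\Sigma^{-1})_{jj}}\ge1+F_n.$$
Equality requires, for every $j$, that $\Sigma^{-1}e_j$ is parallel to $x_j$ and $(\Sigma^{-1})_{jj}=1$. This forces $\Sigma^{-1}=X$. The formula for $\mathrm{OPT}^2=1+F_n$ follows from (4).

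*Asymptotics.* If the $\lambda_t$ stayed bounded away from 1, then (4) would make $F_t$ unbounded, a contradiction. So $\lambda_t\to1$, and
$$(1-\lambda_t)F_t\to\frac{1-a}{2a}=\frac\kappa2.$$
By (4), $F_{t+1}^2-F_t^2\to\kappa/2$. Hence $F_t\sim\sqrt{\kappa t/2}$ and $1-\lambda_t\sim\sqrt{\kappa/(2t)}$.

For a constant $\lambda$, take $1-\lambda=\sqrt{(1+\kappa)/n}$ with $n$ large. Lemma 6 gives
$$\mathrm{Err}(C_\lambda)^2\le\frac{2(1+\kappa)}{1-\lambda^2}\sim\sqrt{(1+\kappa)n}.$$
The ratio of this bound to $\mathrm{OPT}^2$ tends to $\sqrt{2(1+\kappa)/\kappa}=\sqrt{4/\gamma}$. ∎

**Proof of Proposition 10.** The map $\Xi\mapsto\theta_n$ is Lipschitz and differentiable. Its derivative at 0 is that of a quadratic instance with $H_t=\nabla^2f_t(\bar\theta_{t-1})$. By dominated convergence, the limit equals the variance for that instance. This proves the inequality.

For the second claim, fix Hessians $0\preceq H_t\preceq\gamma I$ on $\mathbb R^d$, with eigenvalues $h_{ti}$ and orthonormal eigenvectors $e_{ti}$. Put
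$$\Psi_t(x)=\sum_i\big(h_{ti}-\tfrac\gamma2\big)\big(1-\cos\langle x,e_{ti}\rangle\big).$$
The function $\Psi_t$ and its gradient are bounded and vanish at 0. Its Hessian has norm at most $\gamma/2$ everywhere, and equals $H_t-\frac\gamma2I$ at 0.

Choose smooth $\phi_t:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\phi_t=1$ near $a^{t-1}$. For $\varepsilon\in(0,1)$ and $R>0$, define on $\mathbb R\times\mathbb R^d$
$$f(u,x)=\frac\gamma4\big((u+R)^2+\|x\|^2\big)+(1-\varepsilon)\sum_t\phi_t(1+u/R)\,\Psi_t(x).$$
Its Hessian differs from $\frac\gamma2I$ by at most $(1-\varepsilon)\gamma/2+O(1/R)$ in operator norm. So $f$ is convex and $\gamma$-smooth for large $R$.

Non-private gradient descent from 0 has $x_t=0$ and $1+u_t/R=a^t$. In iteration $t$ the Hessian is block diagonal, with $x$-block $(1-\varepsilon)H_t+\varepsilon\frac\gamma2I$. Letting $\varepsilon\to0$ recovers the variance of the given quadratic instance. ∎
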